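# A simpler proof of the minimax rate for jump activity in time-changed Lévy models, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Panov (2013) stated a logarithmic minimax rate for estimating the Blumenthal–Getoor index $\gamma$ of a Lévy process $X$ with a Brownian part. The data are low-frequency observations of $X_{\mathcal T(s)}$, where $\mathcal T$ is an independent time change with mixing increments and a stable-like Laplace transform. We give a short, self-contained proof of this rate for classes in which their assumptions hold uniformly beyond a fixed large threshold, the drift is bounded, and $\gamma$ stays away from 2. The estimator is an explicit function of three maxima of the empirical characteristic function. For $\gamma$ up to 2, the upper bound holds with a factor $1/(2-\gamma)$. We show that such amendments cannot be avoided in general, and that the original estimator has too large a bias.

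**MSC 2020 subject classifications:** Primary 60G51, 62M99; secondary 62C20.

**Keywords and phrases:** Time change, Abelian theorem, Blumenthal–Getoor index, minimax rate.

## 1. Introduction

Running a Lévy process $X$ on an independent random clock $\mathcal T$ is a standard way of modelling jumps together with changing market activity. Suppose that $Y_s=X_{\mathcal T(s)}$ is observed at the times $0,\Delta,\dots,n\Delta$, with $\Delta$ fixed, and that the laws of $X$ and $\mathcal T$ are both unknown. The quantity to be estimated is the Blumenthal–Getoor index
$$\gamma=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\,\nu(dx)<\infty\Big\},$$
where $\nu$ is the Lévy measure of $X$.

Belomestny (2010) treated this problem without a time change. Belomestny and Panov (2013), cited below as BP, treated the time-changed model. Their main result, Theorems 4.3 and 4.4, identifies a minimax rate of the form $(\log n)^{-\chi_\circ/(2\alpha^\circ)}$. Their upper bound linearises a weighted regression and imports two lemmas from a companion paper, one of them a deviation bound over a continuum of frequencies. Their lower bound uses a $\chi^2$ distance, tail estimates for densities and an imported construction. We know of no later proof.

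Here the regression is replaced by a ratio of two differences, the deviation bound by a fourth moment, and the $\chi^2$ calculation by total variation. Only textbook facts are quoted. One further step gives the same rate when the index $\alpha$ of the clock is unknown and $\gamma$ stays away from 2.

The statement in BP is not correct as printed, and ours differs from it in three ways.

1. **The estimator is different.** The bias of the original one can exceed the claimed rate, and the characteristic function whose logarithm it uses can vanish (Section 2.3).
2. **The class is made uniform.** The drift is bounded, and the assumptions are inequalities valid beyond a common threshold. Otherwise no estimator attains the rate (Remark 4.4). On this class we match the rates of the upper and lower bounds, but not their constants.
3. **The upper bound has a factor $1/(2-\gamma)$.** A factor of this order is already present in the constant (6.16) of BP. It cannot be removed in general (Theorem 4.3(ii)).

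Several ideas come from earlier work. The model, the rate and the spectral approach are those of BP. Removing the Brownian term by comparing two frequencies appears in Belomestny (2010, Section 6.9), and Jacod and Todorov (2014) use a related scaling argument. Alternatives whose exponents agree on a long interval are used by Belomestny (2010) and BP. Our bound on their total variation distance is that of Jacod and Reiß (2014). Bounding an analytic function from below by interpolation is a classical device, close to Cartan's minimum modulus theorem.

Section 2 describes the model. Section 3 states the Abelian theorem, and Section 4 gives the estimators and their rates. The proofs are in Section 5.

## 2. Setup

### 2.1. Lévy process $X$

Write $\mathbb E e^{iuX_t}=e^{t\psi(u)}$, where
$$\psi(u)=i\mu u-\tfrac12\sigma^2u^2+\mathcal V(u),\qquad \mathcal V(u)=\int\big(e^{iuy}-1-iuy1_{\{|y|\le1\}}\big)\,\nu(dy).$$

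**(AL)** For $u\ge u_0$ we have $\mathcal V(u)=-\lambda_1u^\gamma\Psi_1(u)$, with $|1-\Psi_1(u)|\le\vartheta_1u^{-\chi_1}$.

### 2.2. Time change

The process $\mathcal T$ is non-decreasing and right-continuous, with $\mathcal T(0)=0$. Put $T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$, and $L(z)=\mathbb Ee^{-zT_1}$ for $\operatorname{Re}z\ge0$.

**(AT1)** $\mathcal T$ is independent of $X$.

**(AT2)** $(T_k)$ is strictly stationary, with strong mixing coefficients $\alpha_T(j)\le\bar\alpha_0e^{-\bar\alpha_1j}$.

**(AT3)** For $x\ge u_0$ we have $L(x)=\exp\{-\lambda_2x^\alpha\Psi_2(x)\}$, with $|1-\Psi_2(x)|\le\vartheta_2x^{-\chi_2}$.

BP write (AT3) as an asymptotic equivalence with a prefactor $A$. Their estimator is built for $A=1$, and their proof uses the relation as an identity. If it holds only up to a bounded factor, then (AT3) holds with $\min\{\chi_2,\alpha\}$ in place of $\chi_2$ and a larger $\vartheta_2$.

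Fix $u_0\ge1$ and positive constants $\chi_1,\chi_2,\vartheta_1,\vartheta_2,\bar\alpha_0,\bar\alpha_1$. The class $\mathscr A$ consists of the models that satisfy the four assumptions with
$$\alpha\in[\alpha_\circ,\alpha^\circ]\subset(0,1),\qquad \gamma\in(\gamma_\circ,2),\qquad|\mu|\le\mu^\circ,$$
and with $\sigma,\lambda_1,\lambda_2$ in fixed compact subintervals of $(0,\infty)$. Here $\chi_1\le\gamma_\circ<2$, and the intervals for $\lambda_1$ and $\lambda_2$ are not single points. For $\gamma^\circ\in(\gamma_\circ,2)$, let $\mathscr A(\gamma^\circ)$ be the subclass with $\gamma\le\gamma^\circ$.

No symmetry or moment condition is imposed. The choice $\gamma_\circ=\max\{\chi_1,2(1-\alpha^\circ)\}$ covers the parameter range of BP. Our lower bounds use only $\alpha=\alpha^\circ$, so they stay inside that range.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are uniform over the class in question. So are the thresholds in phrases such as "for large $n$".

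### 2.3. Examples

Any law on $[0,\infty)$ can be the law of $T_1$. Take independent copies $T_k$, interpolate $\mathcal T$ linearly, and include it in the initial $\sigma$-field. All examples and alternatives below are of this kind. The next two show why Theorem 3.1 of BP and their estimator must be modified.

**A second-order bias.** Let $-\psi(u)=u^2+|u|^\gamma$ and $L(x)=e^{-x^\alpha}$. Take $\chi_2=1$ and $2-\gamma<\chi_1<\gamma$. The characteristic function $\phi$ of $Y_\Delta$ satisfies
$$-\log\phi(u)=u^{2\alpha}\Big(1+\alpha u^{\gamma-2}-\tfrac{\alpha(1-\alpha)}2u^{2\gamma-4}+O(u^{3\gamma-6})\Big).$$
The third term exceeds the remainder $O(u^{\gamma-2-\chi_1})$ claimed in BP. In their notation, substitution into their (4.7) gives the bias
$$-\tfrac{1-\alpha}2(1+\theta^{\gamma-2})\,V_n^{\gamma-2}\Big(\int w^1(u)u^{\gamma-2}\,du+o(1)\Big).$$
Since $\int w^1=0$ and $\int w^1\log u\,du=1$, the integral is nonzero for $\gamma$ close to 2. The bias then has exact order $V_n^{\gamma-2}$, rather than $O(V_n^{-\chi_1})$.

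**Zeros of the characteristic function.** Let $-\psi(u)=u^2+|u|^{3/2}-iu$, and put
$$u_k=2^k,\qquad x_k=-\operatorname{Re}\psi(u_k),\qquad d_k=\pi/u_k.$$
Take $T_1=S+\sum_{k\ge1}d_kB_k$ with independent terms, where $\mathbb Ee^{-xS}=\exp(-x^{0.9})$ and $B_k$ is Bernoulli with odds $e^{d_kx_k}$. Then
$$0\le-\log\mathbb Ee^{-xd_kB_k}\le\min\{d_kx,\ d_kx_k+\log2\},$$
and these bounds sum to $O(\sqrt x)$. So (AT3) holds with $\alpha=0.9$ and $\chi_2=0.4>1-\gamma/2$, as Theorem 3.1 of BP requires. But $\mathbb Ee^{\psi(u_k)d_kB_k}$ is a multiple of $1+e^{i\pi}$. Hence $\phi(2^k)=0$ for every $k\ge1$.

## 3. The characteristic function of $Y_\Delta$

Conditioning on $\mathcal T$ gives $\phi(u)=L(-\psi(u))$. Because of the possible zeros, we work with the maxima
$$M(N)=\max\big\{|\phi(\sqrt k)|:\ k\in\mathbb N,\ N\le k\le2N\big\}.$$
Put
$$b(s)=\tfrac12\sigma^2s+\lambda_1s^{\gamma/2},\qquad \chi=\min\{\chi_1,\,2\chi_2+\gamma-2\},\qquad \kappa=1-\frac{\gamma-\chi}2 .$$
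Thus $\kappa=\min\{\chi_2,\,1-(\gamma-\chi_1)/2\}$, and $\min\{\chi_2,\chi_1/2\}\le\kappa<1$.

**Theorem 3.1.** *Uniformly over $\mathscr A$, for large integers $N$,*
$$-\log M(N)=\lambda_2\,b(N)^\alpha+O(N^{\alpha-\kappa}).$$

**Remark 3.2.** If $X$ is symmetric, then $\psi$ is real. Substituting (AL) into (AT3) then gives the same formula for $-\log\phi(\sqrt N)$, with no maximum. The work in Section 5.1 is needed only because (AT3) concerns real arguments, while $\psi$ may be complex.

## 4. Estimation of the Blumenthal–Getoor index

### 4.1. Main idea

We undo the power $\alpha$ in Theorem 3.1 instead of expanding it. This recovers $b$ up to a constant factor. The identity
$$2b(s)-b(2s)=\lambda_1(2-2^{\gamma/2})\,s^{\gamma/2}\tag{4.1}$$
then removes the Brownian term exactly. The ratio of its values at $2s$ and $s$ is $2^{\gamma/2}$.

### 4.2. Estimation of the characteristic function

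Let $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$ and $\phi_n(u)=n^{-1}\sum_{k=1}^ne^{iuZ_k}$. Define $M_n$ as $M$, with $\phi_n$ in place of $\phi$. Fix a sufficiently small $q>0$, depending only on the class, and set
$$N=\lfloor(q\log n)^{1/\alpha^\circ}\rfloor,\qquad \ell_j=-\log M_n(2^jN).$$

**Lemma 4.1.** *Uniformly over $\mathscr A$, for large $n$, with probability at least $1-Cn^{-3/2}$,*
$$\ell_j=\lambda_2\,b(2^jN)^\alpha\big(1+O(N^{-\kappa})\big),\qquad j=0,1,2,3.\tag{4.2}$$

### 4.3. The case of known $\alpha$

Define
$$\hat\gamma_n=2\log_2\frac{2\ell_1^{1/\alpha}-\ell_2^{1/\alpha}}{2\ell_0^{1/\alpha}-\ell_1^{1/\alpha}}.$$
Our estimators are truncated to $[0,2]$, and are set to 0 when undefined. Write
$$\chi_\circ=\min\{\chi_1,\,2\chi_2+\gamma_\circ-2\}.$$
This is the exponent $\tilde\chi_{1\circ}$ of BP. Every model in $\mathscr A$ has $\chi\ge\chi_\circ$.

**Theorem 4.2 (upper bound).** *There is $\Xi_1$ such that, for large $n$,*
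$$\sup_{\mathscr A}\mathbb P\Big\{|\hat\gamma_n-\gamma|\ge\frac{\Xi_1}{2-\gamma}\,(\log n)^{-\chi/(2\alpha^\circ)}\Big\}\le Cn^{-3/2}.$$
*In particular, $\hat\gamma_n$ attains the rate $(\log n)^{-\chi_\circ/(2\alpha^\circ)}$ on every $\mathscr A(\gamma^\circ)$.*

**Theorem 4.3 (lower bound).** *The following bounds hold with the infimum over all estimators, even if $\alpha=\alpha^\circ$ is known.*

*(i) Let $\chi_\circ>0$. If $\chi_\circ<\chi_1$, let $u_0$ be large enough in terms of the other constants. For each $\gamma^\circ\in(\gamma_\circ,2)$ there is $\Xi_2>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\gamma_n^*}\ \sup_{\mathscr A(\gamma^\circ)}\mathbb P\big\{|\gamma^*_n-\gamma|\ge\Xi_2(\log n)^{-\chi_\circ/(2\alpha^\circ)}\big\}\ge\tfrac12.$$

*(ii) With the supremum over all of $\mathscr A$, such a bound holds with $\chi_1/2$ in place of $\chi_\circ$.*

Part (i) matches Theorem 4.2. Part (ii) shows that no estimator can dispense with the factor $1/(2-\gamma)$ when $\chi_\circ>\chi_1/2$.

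**Remark 4.4.** If $u_0$ may depend on the model, no estimator does better uniformly than $1/\log\log n$; see the end of Section 5.3.1. On that reading, Theorem 4.4 of BP holds with every constant, and no uniform upper bound by a negative power of $\log n$ is possible.

A bound on the drift is needed too. Suppose that $T_1$ has a density, and let $g$ be the joint density of $T_1$ and $Y_\Delta-\mu T_1$. Then $Y_\Delta/\mu$ has density $\int g(t-y/\mu,y)\,dy$. As $\mu\to\infty$, this converges in $L^1$ to the density of $T_1$, whatever $\gamma$ is.

### 4.4. The case of unknown $\alpha$

For $G=(G_0,\dots,G_3)$ put
$$D(G)=\Big(G_1-G_0,\ \ G_2-2G_1+G_0,\ \ \frac{G_3-2G_2+G_1}{G_2-2G_1+G_0}\Big).$$
Let $\Lambda(\alpha,\beta,\theta)$ be the value of $D$ at $G_j=\alpha\{j\log2+\log(1+\beta\theta^j)\}$, extended by continuity to $\beta=0$. For a small constant $\beta_0>0$, consider the box
$$B=[\alpha_\circ,\alpha^\circ]\times[0,\beta_0]\times[\tfrac12,\,2^{\gamma^\circ/2-1}].$$
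Let $(\tilde\alpha,\tilde\beta,\tilde\theta)$ be the lexicographically first minimiser of $|\Lambda-D(\log\ell_0,\dots,\log\ell_3)|$ on $B$. Set $\tilde\gamma_n=2+2\log_2\tilde\theta$.

**Theorem 4.5.** *For each $\gamma^\circ\in(\gamma_\circ,2)$ there are $\beta_0$ and $\Xi_3$ such that, for large $n$,*
$$\sup_{\mathscr A(\gamma^\circ)}\mathbb P\big\{|\tilde\gamma_n-\gamma|\ge\Xi_3(\log n)^{-\chi/(2\alpha^\circ)}\big\}\le Cn^{-3/2}.$$

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Put $x=b(N)$, $\epsilon=N^{\alpha-\kappa}$, $z_k=-\psi(\sqrt k)$ and $x_k=\operatorname{Re}z_k$. For $N\le k\le2N$ and real $y$ of order $N$, assumptions (AL) and (AT3) give
$$z_k=b(k)-i\mu\sqrt k+O(N^{1-\kappa}),\qquad \log L(y)=-\lambda_2y^\alpha+O(\epsilon).\tag{5.1}$$
It therefore suffices to show that $\log M(N)=\log L(x)+O(\epsilon)$. One direction is immediate:
$$|\phi(\sqrt k)|\le L(x_k)\le L(x-CN^{1-\kappa})\le L(x)e^{C\epsilon}.$$
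For the other, we interpolate $L$ at some of the points $z_k$.

**1. The nodes.** Since $|\cos(\sqrt{k+1}\,y)-\cos(\sqrt k\,y)|\le\min\{2,y^2/2\}$,
$$|x_{k+1}-x_k|\le\tfrac12\sigma^2+2\int(1\wedge y^2)\,\nu(dy)\le C.$$
The last bound is uniform by (AL), because
$$\tfrac12\int_{u_0}^{u_0+2}(1-\cos uy)\,du\ge1-\Big|\frac{\sin y}{y}\Big|\ge c\,(1\wedge y^2).$$

Let $J$ be the set of integers in $[N,N+KN^{1-\kappa}]$. For a large constant $K$, (5.1) and $b'\ge\sigma^2/2$ show that $x_k$ rises by at least $N^{1-\kappa}$ across $J$. Its steps are bounded, so at least $cN^{1-\kappa}$ of the points $z_k$, $k\in J$, are at mutual distance at least 1. For large $N$ we have $J\subset[N,2N]$, and for $k\in J$,
$$|x_k-x|\le CN^{1-\kappa},\qquad |z_k-x|\le C(N^{1/2}+N^{1-\kappa}).$$

**2. Rescaling.** Put $r=K'N^{1-\kappa/2}$ and $w_k=(z_k-x)/r$. For a large constant $K'$,
$$|w_k|\le t:=\frac C{K'}\big(N^{-(1-\kappa)/2}+N^{-\kappa/2}\big)\le\tfrac18,\qquad k\in J.$$
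For large $N$ we have $r\le\min\{x/2,N\}$. With $\tau=\alpha\lambda_2x^{\alpha-1}$, define
$$F(w)=e^{\tau rw}\,L(x+rw)/L(x).$$
This function is analytic on the closed unit disc, and $F(0)=1$. On that disc, (5.1) and Taylor's formula for $y^\alpha$ give
$$|F(w)|\le F(\operatorname{Re}w)\le\exp\{C\epsilon+Cr^2N^{\alpha-2}\}\le e^\eta,$$
where $\eta=C_1\epsilon$ for a constant $C_1$. Also $|\phi(\sqrt k)|=L(x)|F(w_k)|e^{-\tau(x_k-x)}$, and $\tau|x_k-x|\le C\epsilon$ on $J$. It remains to find $k\in J$ with $|F(w_k)|\ge e^{-C\eta}$.

**3. The case $\eta\le1$.** Harnack's inequality for $e^\eta-\operatorname{Re}F\ge0$ gives
$$1-\operatorname{Re}F(w_k)\le\frac{2t}{1-t}(e^\eta-1)\le\frac\eta2 .$$
Hence $|F(w_k)|\ge e^{-\eta}$ for every $k\in J$.

**4. The case $\eta>1$.** Now $N^{\kappa-\alpha}<C_1$. For large $N$ this forces $\kappa\le(1+\alpha^\circ)/2$, and so $2t\le N^{-c}$. Let $m=\lceil2\eta/(c\log N)\rceil$. Then $m\le C\epsilon=o(N^{1-\kappa})$. By Step 1 we can choose $v_1,\dots,v_m$ among the $w_k$, at mutual distance at least $1/r\ge1/N$. The residue theorem gives Hermite's interpolation formula
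$$1=\sum_{j=1}^mF(v_j)\prod_{l\ne j}\frac{v_l}{v_l-v_j}+\frac1{2\pi i}\oint_{|w|=1}\frac{F(w)}w\prod_{l=1}^m\frac{v_l}{v_l-w}\,dw.$$
The last term has modulus at most $e^\eta(2t)^m\le e^{-\eta}<1/2$. Each product in the sum has modulus at most $N^{m-1}\le e^{2\eta/c}$. Therefore
$$\max_j|F(v_j)|\ge\frac{e^{-2\eta/c}}{2m}\ge e^{-C\eta}.\qquad\square$$

### 5.2. Upper bounds

**Proof of Lemma 4.1.** We use the usual fourth-moment argument for mixing sequences (Billingsley, 1995, Section 27). It rests on the inequality $|\operatorname{Cov}(U,V)|\le4\alpha_T(j)\|U\|_\infty\|V\|_\infty$, valid for bounded real functions of two parts of $(T_k)$ at distance $j$.

Let $\xi_k$ be the real part, or the imaginary part, of $e^{iuZ_k}-\phi(u)$. Given $\mathcal T$, the $Z_k$ are independent, and the law of $Z_k$ depends only on $T_k$. Condition on $\mathcal T$ and split off the first or the last factor, which has mean zero. For $k_1\le\dots\le k_4$ this gives
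$$|\mathbb E\,\xi_{k_1}\xi_{k_2}\xi_{k_3}\xi_{k_4}|\le C\exp\big(-\bar\alpha_1\max\{k_2-k_1,\,k_4-k_3\}\big).$$
For fixed $k_2,k_3$, the sum over $k_1,k_4$ is bounded. Hence $\mathbb E|\phi_n(u)-\phi(u)|^4\le Cn^{-2}$ for every $u$. By Markov's inequality,
$$\mathbb P\Big\{\max_{k\le16N}|\phi_n(\sqrt k)-\phi(\sqrt k)|>n^{-1/10}\Big\}\le CNn^{-8/5}\le Cn^{-3/2}.$$
By Theorem 3.1, $M(2^jN)\ge\exp(-CN^{\alpha^\circ})\ge n^{-1/20}$ if $q$ is small. Outside the exceptional event, therefore,
$$|\ell_j+\log M(2^jN)|\le2n^{-1/20}\le N^{-1}\le N^{\alpha-\kappa}.$$
Theorem 3.1 now gives (4.2). $\square$

**Proof of Theorem 4.2.** On the event (4.2),
$$\ell_j^{1/\alpha}=\lambda_2^{1/\alpha}b(2^jN)+O(N^{(\gamma-\chi)/2}).$$
Put $\rho=N^{-\chi/2}/(2-\gamma)$. By (4.1) and the inequality $2-2^{\gamma/2}\ge1-\gamma/2$,
$$2\ell_j^{1/\alpha}-\ell_{j+1}^{1/\alpha}=\lambda_2^{1/\alpha}\lambda_1(2-2^{\gamma/2})(2^jN)^{\gamma/2}\big(1+O(\rho)\big),\qquad j=0,1.$$
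If $\rho$ is below a small constant, taking the ratio gives $|\hat\gamma_n-\gamma|\le C\rho$. Otherwise the same bound follows from $|\hat\gamma_n-\gamma|\le2$. $\square$

### 5.3. Lower bounds

Fix $\alpha=\alpha^\circ$, $\mu=0$, an admissible $\sigma$, and $\lambda_1,\lambda_2$ in the interiors of their intervals. In this section $N=(K\log n)^{1/\alpha}$, with $K$ a large constant.

We construct pairs of models with i.i.d. increments whose laws satisfy
$$\|P_1-P_2\|_{TV}\le Ce^{-cN^\alpha},\tag{5.2}$$
with $c$ independent of $K$. For large $K$, the laws of the two samples are then at distance at most $n\|P_1-P_2\|_{TV}\to0$. If the two indices differ by $d$, the events $\{|\gamma_n^*-\gamma_j|<d/2\}$, $j=1,2$, are disjoint. So in one of the models the error is at least $d/2$ with probability at least $1/2-o(1)$. This is Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

#### 5.3.1. Proof of Theorem 4.3(i) when $\chi_\circ=\chi_1$, and of (ii)

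**1. Joining two exponents.** Write $\zeta=2-\gamma$. Let $\delta\in(0,\zeta]$ be small, with $\gamma'=\gamma-\delta>\gamma_\circ$, and put
$$\omega=\frac\delta{\delta+\zeta},\qquad f(u)=(1-\omega)|u|^{\gamma'}+\omega u^2-|u|^\gamma.$$
Since $\gamma=(1-\omega)\gamma'+2\omega$, this is the error of linear interpolation of $s\mapsto|u|^s$. Thus
$$f(u)=\frac{\delta\zeta}2\int_{\gamma'}^2|u|^s\log^2|u|\;m(ds)\tag{5.3}$$
for a probability measure $m$ that does not depend on $u$.

Fix a smooth even function $k$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. We claim that $-a$ is a characteristic exponent, where
$$a=|u|^\gamma+(1-k)f=\omega u^2+(1-\omega)|u|^{\gamma'}-kf.$$
The exponent $-|u|^\gamma$ has Lévy density
$$\nu_\gamma(y)=c_\gamma|y|^{-1-\gamma},\qquad c_\gamma=\pi^{-1}\Gamma(1+\gamma)\sin(\pi\gamma/2)\ge c\,(2-\gamma).$$
Away from the origin, $\nu_\gamma$ is also the distributional inverse Fourier transform of $-|u|^\gamma$. With $h=\mathcal F^{-1}(kf)$ we therefore have, for $y\ne0$,
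$$\tilde\nu:=(1-\omega)\nu_{\gamma'}+h=\nu_\gamma-\mathcal F^{-1}\big((1-k)f\big).$$
By (5.3), both $kf$ and the fourth derivative of $(1-k)f$ have $L^1$ norm $O(\delta\zeta)$. So the two correction terms are $O(\delta\zeta)$ and $O(\delta\zeta y^{-4})$ respectively. For small $\delta$, the first expression shows that $\tilde\nu\ge0$ on $|y|\le1$, and the second shows it on $|y|\ge1$. The same bounds show that $h\in L^1$, whence $\int(1-\cos uy)h(y)\,dy=-k(u)f(u)$. This proves the claim, with Lévy density $\tilde\nu$.

**2. The models.** Let $V=\sqrt N$. Use $L(x)=e^{-\lambda_2x^\alpha}$ in both models, and take
$$-\psi_1(u)=\tfrac12\sigma^2u^2+\lambda_1|u|^\gamma,\qquad-\psi_2(u)=\tfrac12\sigma^2u^2+\lambda_1V^\gamma a(u/V).$$
The first model is in $\mathscr A$. The second has index $\gamma'$ and jump coefficient $\lambda_1(1-\omega)V^\delta$. By (5.3), its remainder in (AL) satisfies
$$|1-\Psi_1(u)|\le C\delta\zeta\log^2(u/V)\,1_{\{u\le2V\}}\le C\delta\zeta\,(V/u)^{\chi_1}.$$
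Its Gaussian variance is $\varrho\sigma^2$, with $\varrho=1+O(\omega)$. Replacing $(\psi_2,\mathcal T)$ by $(\psi_2/\varrho,\varrho\mathcal T)$ restores $\sigma$ and leaves the law of $Y$ unchanged. It multiplies the two coefficients in (AL) and (AT3) by $1+O(\omega)$. So the second model is in $\mathscr A$ whenever
$$\delta\zeta V^{\chi_1},\qquad \delta/\zeta,\qquad \delta\log V$$
are all below a small constant.

**3. The distance.** The characteristic functions $\phi_j=\exp\{-\lambda_2(-\psi_j)^\alpha\}$ agree on $[-V,V]$. Outside this interval, $-\psi_j(u)\ge\sigma^2u^2/2$ and $|\psi_j'(u)|\le C|u|$. Let $p_j$ be the corresponding densities. The Cauchy–Schwarz inequality with weight $1+y^2$ and Plancherel's identity give
$$\|p_1-p_2\|_1\le\|\phi_1-\phi_2\|_2+\|(\phi_1-\phi_2)'\|_2\le Ce^{-cV^{2\alpha}}.$$
This is (5.2).

**4. Conclusion.** For (i), fix $\gamma\in(\gamma_\circ,\gamma^\circ)$ and take $\delta=cV^{-\chi_1}$. For (ii), take $\zeta=V^{-\chi_1/2}$ and $\delta=c\zeta$. $\square$

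In the second model, $\Psi_1=1$ on $[2V,\infty)$. If $u_0$ may depend on the model, we can therefore fix $\gamma$ and take $\delta=c/\log V$. This proves the first assertion of Remark 4.4.

#### 5.3.2. Proof of Theorem 4.3(i) when $\chi_\circ<\chi_1$

Here the clock limits the rate, so it must differ between the two models. The construction in BP varies only $X$.

**1. The Lévy processes.** Put $\beta=\gamma_\circ/2$, so that $\beta-\chi_\circ/2=1-\chi_2$. Let $\delta=c_0N^{-\chi_\circ/2}$ and
$$b_j(s)=\tfrac12\sigma^2s+\lambda_1s\,(s+H)^{\beta-1}\Big(\frac{s+H}N\Big)^{j\delta},\qquad j=1,2.$$
We choose the constant $H$ large in Step 2, and then $c_0$ small. For $0<p<1$,
$$s(s+H)^{p-1}=\frac{\sin\pi p}\pi\int_0^\infty\frac s{s+H+t}\,t^{p-1}\,dt.$$
So $b_j$ is the Laplace exponent of a subordinator, and $\psi_j(u)=-b_j(u^2)$ is the exponent of a subordinated Brownian motion. Its index is $\gamma_\circ+2j\delta$, its jump coefficient is $\lambda_1N^{-j\delta}\to\lambda_1$, and $|1-\Psi_1(u)|\le H/u^2$. Thus (AL) holds if $u_0$ is large.

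Let $R=b_1\circ b_2^{-1}$. For $1\le x\le N$ put $s=b_2^{-1}(x)$ and $v=(s+H)/N$. Then $v$ is of order $x/N$, and so
$$|R(x)-x|\le Cx^\beta|v^\delta-v^{2\delta}|\le C\delta x^\beta|\log v|\le C\delta x^\beta(N/x)^{\chi_\circ/2}=Cc_0x^{1-\chi_2}.\tag{5.4}$$

**2. A power of $R$ is a Laplace exponent.** Fix $a\in(\alpha,1)$ and a small $\varepsilon>0$. In the sector $|\arg s|<5\pi/6$ we have $|s+H|\ge H/2$. For large $H$, therefore, $|2b_j(s)/(\sigma^2s)-1|\le\varepsilon$ in that sector.

Let $|\arg z|<3\pi/4$ and $s_0=2z/\sigma^2$. By Rouché's theorem, $b_2(s)=z$ has exactly one root in the disc $|s-s_0|<|s_0|/5$. This root is simple, and it is real when $z$ is. So $R$ extends analytically to $|\arg z|<3\pi/4$, with $R(z)=z(1+O(\varepsilon))$.

By Cauchy's estimate, $g(z)=\frac d{dz}\big(R(z)^a-z^a\big)$ is $O(\varepsilon|z|^{a-1})$ for $|\arg z|\le2\pi/3$. Let $\mathcal C$ be the boundary of this last sector, oriented upwards. Cauchy's formula and Fubini's theorem give, for $x>0$,
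$$g(x)=\int_0^\infty e^{-xt}m(t)\,dt,\qquad m(t)=\frac1{2\pi i}\int_{\mathcal C}e^{zt}g(z)\,dz=O(\varepsilon t^{-a}).$$
The function $m$ is real by symmetry, and $ax^{a-1}$ is the Laplace transform of $at^{-a}/\Gamma(1-a)$. So for small $\varepsilon$, $(R^a)'$ is the Laplace transform of a positive function. As $R(0+)=0$, it follows that $R^a$ is the Laplace exponent of a subordinator.

**3. The clocks.** Let $U$ and $\tilde U$ be subordinators with Laplace exponents $x^a$ and $R(x)^a$. Let $S$ be independent of them, with $\mathbb Ee^{-yS}=\exp(-\lambda_2y^{\alpha/a})$. Put $t_0=4\lambda_2N^{\alpha-a}$. The clock increments in the two models are
$$T^{(1)}=U_S,\qquad T^{(2)}=\tilde U_S1_{\{S>t_0\}}+U_S1_{\{S\le t_0\}}.$$
The first has Laplace transform $e^{-\lambda_2x^\alpha}$. The second has
$$L_2(x)=\mathbb E\big[e^{-SR(x)^a};\,S>t_0\big]+\mathbb E\big[e^{-Sx^a};\,S\le t_0\big],$$
which lies between $e^{-\lambda_2x^\alpha}$ and $e^{-\lambda_2R(x)^\alpha}$. By (5.4), (AT3) holds on $[1,N]$ if $c_0$ is small. For $x\ge N$, the bound $R(x)\ge x/2$ gives
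$$|L_2(x)-e^{-\lambda_2x^\alpha}|\le e^{-t_0x^a/2}\le e^{-2\lambda_2x^\alpha}.$$
So (AT3) holds there too, and both models are in $\mathscr A(\gamma^\circ)$ for large $n$.

**4. The distance.** Condition on $S$. On $\{S>t_0\}$, the increment of $Y$ has characteristic function $\exp\{-Sb_1(u^2)^a\}$ in both models, because $R\circ b_2=b_1$. Markov's inequality for $e^{-c_1N^aS}$, with $c_1$ small, now gives
$$\|P_1-P_2\|_{TV}\le\mathbb P\{S\le t_0\}\le\exp\big\{\lambda_2N^\alpha(4c_1-c_1^{\alpha/a})\big\}\le e^{-cN^\alpha}.$$
This is (5.2), and the indices differ by $2c_0N^{-\chi_\circ/2}$. $\square$

### 5.4. Estimation of $\gamma$ when $\alpha$ is unknown

**Proof of Theorem 4.5.** The two second differences in the definition of $\Lambda$ are analytic and vanish at $\beta=0$. Their $\beta$-derivatives there are $\alpha(1-\theta)^2$ and $\alpha\theta(1-\theta)^2$. So $\Lambda$ is analytic near the face $\beta=0$ of $B$, and
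$$\Lambda(\alpha,0,\theta)=(\alpha\log2,\,0,\,\theta),\qquad\partial_\beta\Lambda_2(\alpha,0,\theta)=\alpha(1-\theta)^2\ne0.$$
On this compact face $\Lambda$ is injective and has an invertible derivative. By compactness and the inverse function theorem, $|\Lambda(p)-\Lambda(p')|\ge c|p-p'|$ on $B$ if $\beta_0$ is small.

The true parameter is $p=(\alpha,\beta,\theta)$, with $\beta=2\lambda_1\sigma^{-2}N^{\gamma/2-1}$ and $\theta=2^{\gamma/2-1}$. It lies in $B$ for large $n$. On the event (4.2),
$$\log\ell_j=\text{const}+\alpha\{j\log2+\log(1+\beta\theta^j)\}+O(N^{-\kappa}).$$
The noiseless second differences are of order $\beta$, and $N^{-\kappa}/\beta$ is of order $N^{-\chi/2}$. If this quantity is below a small constant, then
$$|D(\log\ell_0,\dots,\log\ell_3)-\Lambda(p)|\le CN^{-\chi/2}.$$
The minimiser fits at least as well as $p$, so $|\tilde\theta-\theta|\le CN^{-\chi/2}$. Hence $|\tilde\gamma_n-\gamma|\le CN^{-\chi/2}$. If $N^{-\chi/2}$ is not small, this bound is trivial. $\square$
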